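# Multitasking Without Indices: A Short Proof of the Dominated Relaxation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bandit superprocess, an agent divides its time among independent Markov decision processes. Hadfield-Menell and Russell [2015] showed that the Whittle integral, an upper bound on the agent's optimal value, is the exact value of a relaxed problem whose arms have dominating policies. Their route passes through a theorem of Whittle that extends the Gittins index theorem. We give a short, self-contained proof that needs neither result. The integral is the expected maximum of independent random variables, so averaging one arm's Bellman inequality shows that no policy earns more. In the relaxed problem, a schedule fixed in advance earns exactly this amount: it plays the added actions in sorted order.

## 1 INTRODUCTION

An agent with several projects must decide both which one to work on and what to do in it. A *bandit superprocess* (BSP) [Nash, 1973] models each project as a Markov decision process (MDP), called an arm, that stays frozen while the agent works elsewhere. The two decisions interact, because time spent on one arm delays the rewards of all the others.

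The *Whittle integral* bounds the value of a BSP using only single-arm computations. The main theorem of Hadfield-Menell and Russell [2015, Theorem 3] explains this bound through a *dominated relaxation* of each arm. It says that each relaxed arm has a dominating policy, that the relaxed problem has value equal to the integral, and that the integral is at least the original value.

The approach they describe evaluates the relaxed problem with Whittle's [1980] theorem that the integral is exact when the arms have dominating policies. That theorem solves every stochastic multi-armed bandit, and much less is needed. Our main observation is that the actions added by the relaxation form a *deterministic* chain with decreasing reward rates, and that an optimal policy need never leave these chains. The analysis of an index policy can therefore be replaced by a telescoping sum.

The proof has three steps. First, we prove the upper bound directly, for arbitrary arms. Second, we show that the sorted schedule attains it. Finally, we check that relaxing an arm does not raise its retirement values, so the first step applies to the relaxed problem with the same integral. The only result we import from decision theory is that a finite discounted MDP has an optimal stationary policy.

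## 2 RELATED WORK

Gittins [1979] proved that index policies are optimal for multi-armed bandits. Whittle [1980] introduced retirement rewards and the integral, which he analyzed by integration by parts and the Bellman equation. Brown and Smith [2013, Proposition 4.2] isolated the upper bound for general BSPs. The dominated relaxation is due to Hadfield-Menell and Russell [2015]. Their detailed proof is in a supplement that we have not seen, so our comparison is with the route described in their main text.

The ideas in our first step are known. Scully and Doval [2024], building on Kleinberg et al. [2016], write the integral as the expected best of independent *surrogate* values and prove the bound for Pandora's box with optional inspection. Scully and Terenin [2025, Appendix A] prove the index theorem for Markov chains by dynamic programming with surrogate values. Chawla et al. [2024] define the surrogate of an acyclic MDP through the slope of its value curve, as we do, and prove the bound by a water-filling amortization. Our Theorem 1 is Whittle's verification argument written with that definition. In this form it needs no integration by parts, amortization or acyclicity, but we claim no new idea for it.

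Our contribution is the treatment of the relaxation, which removes index theory from the theorem as a whole. The sorting step also has precedents. Weber [1992] interleaves decreasing sequences of charges in his proof of the index theorem, and Chawla et al. [2025] note that querying thresholds in descending order finds the maximum of independent values.

## 3 TECHNICAL BACKGROUND

### MARKOV DECISION PROCESSES

Relaxed arms have actions of varying duration. We record a duration $\delta\in[0,\infty]$ by its discount $\beta=\gamma^\delta$.

**Definition 1.** *(Arm) An arm has finitely many states, each with a finite, possibly empty, set of actions. An action in state $u$ pays a reward $r\ge0$, leads to a random state $u'$, and multiplies all later rewards by a discount $\beta\in[0,1]$. We require $r=0$ when $\beta=1$. An MDP is an arm whose actions all have the same discount $\gamma<1$.*

### RETIREMENT PROCESSES

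**Definition 2.** *(Retirement Process [Whittle, 1980]) In the retirement process with reward $x\ge0$, the agent may also stop at any time and collect $x$. We write $V(u,x)$ for the supremum, over all policies, of the expected discounted payoff from $u$.*

The function $V(\cdot,x)$ is the least solution $F$ of the Bellman inequalities

$$F(u)\ge x,\qquad F(u)\ge r+\beta\,\mathbb E F(u')\quad\text{for every action in every state }u. \tag{1}$$

It is a solution because the agent may retire, or take any action and then continue near-optimally. Conversely, by induction on $n$, any solution bounds the expected payoff from the first $n$ decisions of any policy. Payoffs are nonnegative, so we may let $n\to\infty$.

For large $x$ the constant $F=x$ solves (1), so $V(u,x)=x$. Each policy earns $R+dx$, where $R$ is its expected discounted reward before retirement and $d\in[0,1]$ is its expected discount at retirement (never retiring counts as $0$). Hence $V(u,\cdot)$ is convex, nondecreasing and 1-Lipschitz. We write $V'(u,\cdot)$ for its right derivative.

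**Definition 3.** *(Dominating Policy [Whittle, 1980]) A policy $\pi$ for an arm is dominating if, for every $x\ge0$, some optimal policy of the retirement process agrees with $\pi$ wherever it does not retire. An arm with such a policy satisfies the Whittle condition.*

### BANDIT SUPERPROCESSES

**Definition 4.** *(Bandit Superprocess [Nash, 1973]) The BSP $M_1+\dots+M_k$ has states $s=(s_1,\dots,s_k)$. Its actions are those of the arms, with their rewards and discounts. An action of $M_i$ changes only $s_i$, according to the transition law of $M_i$.*

A BSP itself satisfies Definition 1, so (1) applies to it. We write $V(s,\rho)$ for its retirement value and $V_i$ for that of arm $i$. The problem without retirement is the case $\rho=0$.

## 4 AN UPPER BOUND FOR BANDIT SUPERPROCESSES

**Definition 5.** *(Whittle Integral [Whittle, 1980; Brown and Smith, 2013]) For a state $s$ of a BSP and $\rho\ge0$,*

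$$\hat V(s,\rho)=I-\int_\rho^I\prod_i V_i'(s_i,x)\,dx,$$

*where $I\ge\rho$ is large enough that $V_i(s_i,x)=x$ for all $i$ and all $x\ge I$.*

The integrand is $1$ beyond any such $I$, so the choice of $I$ does not matter.

Each $V_i'(u,\cdot)$ is nonnegative, nondecreasing, right-continuous and eventually $1$. It is therefore the distribution function of a bounded random variable $G_i(u)\ge0$, the *surrogate value* of $u$. Take these variables independent across arms. For $\rho,z\in[0,I]$ we have $\max\{\rho,z\}=I-\int_\rho^I\mathbf 1[z\le x]\,dx$. Taking expectations with $z=G_i(s_i)$, and then with $z=\max_iG_i(s_i)$, gives

$$V_i(s_i,\rho)=\mathbb E\max\{\rho,G_i(s_i)\},\qquad \hat V(s,\rho)=\mathbb E\max\{\rho,G_1(s_1),\dots,G_k(s_k)\}. \tag{2}$$

**Theorem 1.** *For any arms, any state $s$ and any $\rho\ge0$, we have $V(s,\rho)\le\hat V(s,\rho)$.*

*Proof.* Consider an action of arm $i$, leading from $s$ to $s'$. Let $H$ be the maximum of $\rho$ and the surrogate values of the other arms, drawn independently of the transition. The action leaves those arms unchanged. Conditioning on $H$ in (2), and using (1) for arm $i$ with $x=H$, gives

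$$\hat V(s,\rho)=\mathbb E\,V_i(s_i,H)\ \ge\ r+\beta\,\mathbb E\,V_i(s_i',H)=r+\beta\,\mathbb E\,\hat V(s',\rho).$$

Also $\hat V\ge\rho$ by (2). So $\hat V(\cdot,\rho)$ solves (1) for the BSP, and $V(\cdot,\rho)$ is the least solution. □

### DOMINATED RELAXATION OF AN MDP

We begin with an example of what the relaxation achieves.

**Example 1.** *Let $\gamma=1/2$, and let state $s$ offer a choice between the reward streams $4,0,0,\dots$ and $3,3,3,\dots$. Then $V(s,x)=\max\{6,\ 4+x/2,\ x\}$, and neither choice suits every $x$. The single decreasing stream $4,2,2,2,\dots$ has the same retirement values. Once it is added as a third choice, selecting it is a dominating policy.*

In general, fix an MDP $M$ and a state $s$. For each $x$, one of the finitely many deterministic stationary policies of the retirement process is optimal from every state [Puterman, 2009]. By convexity, the set of $x$ for which a given policy has this property is a closed interval. So there are *levels* $0=c_0<\dots<c_m$ and policies $\pi_0,\dots,\pi_m$ such that $\pi_j$ is optimal from every state for $c_j\le x\le c_{j+1}$. Here $c_{m+1}=\infty$, and $\pi_m$ always retires at once.

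Let $R_j+d_jx$ be the payoff of $\pi_j$ from $s$. These lines are the successive pieces of the convex function $V(s,\cdot)$, so

$$d_0\le\dots\le d_m=1,\qquad R_{j-1}-R_j=c_j(d_j-d_{j-1}).$$

For $j\ge1$, put $\beta_j=d_{j-1}/d_j$ (with $0/0=0$) and $r_j=c_j(1-\beta_j)$. Then

$$d_j\beta_j=d_{j-1},\qquad d_jr_j=R_{j-1}-R_j. \tag{3}$$

**Definition 6.** *(Dominated Relaxation [Hadfield-Menell and Russell, 2015]) The dominated relaxation of $M$ at $s$ has a root and copies $0,\dots,m$ of the state space of $M$.*

- *From the root, the agent may move to state $s$ of any copy, with reward $0$ and discount $1$.*
- *The states of copy $j$ where $\pi_j$ retires are its* exits. *In its other states, the only action is that of $\pi_j$.*
- *For $j\ge1$, each exit of copy $j$ has one action, the* rung *of level $c_j$. It has reward $r_j$ and discount $\beta_j$, and leads to an exit of copy $j-1$. Exits of copy $0$ have no action.*

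A rung's destination is drawn from the law of the state where $\pi_{j-1}$, started at $s$, retires. This law will play no role. If $d_{j-1}=0$, then $\beta_j=0$, nothing after the rung counts, and we use a dummy exit.

The original definition gives the rung duration $\log_\gamma d_{j-1}-\log_\gamma d_j$, which corresponds to $\beta_j$, and reward $R_{j-1}-R_j$. We read that reward as a value at time zero, as in (3) and as the original paper's Example 2 requires.[^1]

**Theorem 2.** *(Hadfield-Menell and Russell [2015, Theorem 3]) Let $s$ be a state of a BSP whose arms are MDPs, and let $\rho\ge0$. Replace each arm $M_i$ by its dominated relaxation at $s_i$. Let $V_D(s,\rho)$ be the retirement value of the resulting BSP, started at the roots. Then:*

1. *Every relaxed arm satisfies the Whittle condition.*
2. *$V_D(s,\rho)=\hat V(s,\rho)$.*
3. *$\hat V(s,\rho)\ge V(s,\rho)$.*

The original theorem is stated for one MDP and applied arm by arm. The form above covers any number of arms. We need two lemmas.

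**Lemma 1.** *(Sorted Schedule) In the relaxed BSP, enter the top copy (copy $m$) of every arm, play all rungs of level greater than $\rho$ in decreasing order of level, and retire. This earns $\hat V(s,\rho)$, however ties between arms are broken.*

*Proof.* The schedule is feasible: every state of a top copy is an exit, and each rung leads to an exit of the next copy down.

In one arm, let $c_j\le x<c_{j+1}$. By (3), the discounts of the rungs of level above $x$ multiply to $d_j$, which is the slope of that arm's retirement value at $x$. Over all arms, the discounts of the rungs above $x$ therefore multiply to

$$\prod_iV_i'(s_i,x)=\Pr(G\le x),\qquad\text{where } G=\max_iG_i(s_i).$$

In particular, $G$ takes its values among the levels.

A rung of level $c$ that lowers the accumulated discount from $p$ to $p'$ contributes $c(p-p')$ to the payoff. Together, the rungs of level $c>\rho$ lower it from $\Pr(G\le c)$ to $\Pr(G<c)$, so they contribute $c\Pr(G=c)$. Retirement contributes $\rho\Pr(G\le\rho)$. The total is $\mathbb E\max\{\rho,G\}$, which is $\hat V(s,\rho)$ by (2). □

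**Lemma 2.** *In the dominated relaxation of $M$ at $s$, with retirement reward $x\ge0$, no policy earns more than $V(s,x)$ from the root.*

*Proof.* Retiring at the root earns $x\le V(s,x)$, so suppose the policy enters copy $j$.

If $x\ge c_j$, each reachable rung $h\le j$ satisfies $r_h+\beta_hx\le x$. By induction from copy $0$ upward, retiring is optimal at every reachable exit. A policy that retires at or before the first exit can be run in $M$, so it earns at most $V(s,x)$.

Now let $x<c_j$. From any state, the payoff line of $\pi_j$ satisfies $R+dc_j\ge c_j$, because $\pi_j$ is optimal at $c_j$. Since $d\le1$, it also satisfies $R+dx\ge x$. So nothing is lost by postponing retirement until an exit. From there all rewards and discounts are deterministic, so it is best to descend to some fixed copy $l\le j$ and retire. By (3), this earns

$$R_j+\sum_{h=l+1}^{j}d_hr_h+d_lx=R_l+d_lx\le V(s,x).\qquad\square$$

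*Proof of Theorem 2.* Part 3 is Theorem 1.

Apply Lemma 1 to arm $i$ alone, for which the integral equals $V_i(s_i,\cdot)$. Together with Lemma 2, it shows that for every $x$ the relaxed arm has value $V_i(s_i,x)$ at its root, and that entering the top copy is optimal there. No other state offers more than one action. This proves part 1.

The relaxed arms thus have the same retirement values at their roots as the original arms at the $s_i$. So the relaxed BSP has the same Whittle integral, and Theorem 1 gives $V_D(s,\rho)\le\hat V(s,\rho)$. Lemma 1 gives the reverse inequality. This proves part 2.[^2] □

## 5 CONCLUSION AND FUTURE WORK

We proved the dominated relaxation theorem by averaging a Bellman inequality and evaluating one fixed schedule. The proof never defines an index or solves a stochastic bandit. It also shows that the copies of the state space can be discarded, since a deterministic chain of $m$ rungs per arm already has the Whittle integral as its value.

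The only inequality in the displayed step of Theorem 1 is the Bellman inequality of one arm at the random retirement reward $H$. A natural next question is whether its slack can guide pruning in the branch-and-bound algorithm of Hadfield-Menell and Russell.

[^1]: If $R_{j-1}-R_j$ were instead paid when the rung is played, part 1 of Theorem 2 would fail. In Example 1 the levels are $0,4,6,8$, and the lowest rung would pay $2$ instead of $4$. Copy $0$ would then be the only optimal choice at $x=0$ (value $6$ against $5$), but suboptimal at $x=6$ (value $6$ against $7$).

[^2]: The theorem also holds if the copy for the always-retire policy $\pi_m$ is omitted, as in the original paper's Example 2. In Lemma 1, enter copy $m-1$ and replace the top rung by running $\pi_{m-1}$ until it reaches an exit. This has expected discounted reward $R_{m-1}=r_m$ and expected discount $d_{m-1}=\beta_m$. The arms are independent and the order of play is fixed, so the expected payoff is unchanged.

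## References

David B. Brown and James E. Smith. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3):644–665, 2013.

Shuchi Chawla, Dimitris Christou, Amit Harlev, and Ziv Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

Shuchi Chawla, Dimitris Christou, and Trung Dang. Commitment gap via correlation gap. arXiv:2508.20246, 2025.

John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

Dylan Hadfield-Menell and Stuart Russell. Multitasking: Efficient optimal planning for bandit superprocesses. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

Robert Kleinberg, Bo Waggoner, and E. Glen Weyl. Descending price optimally coordinates search. In *ACM Conference on Economics and Computation*, 2016.

Peter Nash. *Optimal Allocation of Resources Between Research Projects*. PhD thesis, University of Cambridge, 1973.

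Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2009.

Ziv Scully and Laura Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

Ziv Scully and Alexander Terenin. The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872, 2025.

Richard Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

Peter Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.
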